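# Dimension reduction for robust convex quadratic multiobjective optimization problems: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many variables are needed to retain the whole robust Pareto front of an uncertain convex quadratic multiobjective problem. An affine subspace is called ε-Pareto if every robust Pareto solution is dominated, up to ε times the range of each objective on the front, by a robust feasible point of the subspace. Let $\nu\ge2$ bound the number of quadratic terms plus the number of ellipsoidal uncertainty sets. Let $d$ be the number of objectives and constraints plus the total dimension of the other uncertainty sets. Assuming only that the robust Pareto set is nonempty and bounded, we prove that there is an ε-Pareto subspace of dimension $d\exp(O(\nu^{1/3}\varepsilon^{-2/3}\log^2\nu))$, whatever the number of variables and the dimensions of the ellipsoids. For large ν and $1/\nu\le\varepsilon\le1/16$, the exponent is optimal up to the factor $\log^2\nu$, as shown by problems with $d=O(\nu)$ and one polytopic uncertainty set. We also find the exact order as $\varepsilon\to0$. For a fixed number $p\ge2$ of objectives and $k$ of constraints, of which $q$ have ellipsoidal uncertainty and the rest are certain, the worst-case dimension is $\Theta(\log^{2(p+k+q-1)}(1/\varepsilon))$.

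**Keywords** Multiobjective program · Robust optimization · Dimension reduction · Second-order cone programming · Pareto front

**Mathematics Subject Classification** 90C29 · 90C17 · 90C25 · 41A46

## 1 Introduction

A multiobjective model is rarely solved only once. The decision maker inspects a trade-off, revises her preferences and asks for another. When the data are uncertain, each trade-off comes from a robust counterpart (Ben-Tal et al., 2009; Kuroiwa and Lee, 2012; Ehrgott et al., 2014), which can be much more expensive than the nominal problem.

For convex quadratic problems with spectrahedral uncertainty in the objectives and constraints, Chuong et al. (2022) characterized robust weak Pareto solutions by linear matrix inequalities under a closedness condition. They also showed how to compute one solution per weight vector by semidefinite programming (SDP). Related results for polynomial data are in Chuong (2018) and Jiang et al. (2026). Chuong et al. (2022) close by asking how their scheme could support preference elicitation and visualization in large-scale problems. This calls for a small model of the entire front.

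The usual small model is a finite set of solutions (Papadimitriou and Yannakakis, 2000; Daskalakis et al., 2016). In the worst case its size is polynomial in $1/\varepsilon$ and exponential in the number of objectives (see also Gupta et al., 2025). Another choice is a subspace of the decision space, as in the robust two-fund theorem of Kim and Boyd (2008). Restriction to a subspace preserves the form of the problem, so the same SDP scheme applies afterwards.

In this paper we study the least dimension $\dim_\varepsilon$ of an affine subspace that retains the robust Pareto front to accuracy ε, with no violation of the constraints. The robust Pareto set is assumed to be nonempty and bounded, and ν and $d$ are as in the abstract. We obtain two results.

* **The cube-root law** (Theorems 3.2 and 4.1). For $\nu\ge2$ and $\varepsilon\le1/2$,
$$\dim_\varepsilon\le d\exp\big(O(\nu^{1/3}\varepsilon^{-2/3}\log^2\nu)\big).$$
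For large ν and $1/\nu\le\varepsilon\le1/16$, some problems with $d\le5\nu$ require dimension $\exp(\Omega(\nu^{1/3}\varepsilon^{-2/3}))$. These problems have linear objectives, ellipsoidal uncertainty sets, and one polytopic uncertainty set whose description may be exponentially long. So at fixed accuracy, and for $d=O(\nu)$, the worst-case growth in ν is neither polynomial nor exponential.

* **The price of an ellipsoid** (Theorems 3.2 and 4.3). Fix $p\ge2$ objectives and $k$ constraints, of which $q$ have ellipsoidal uncertainty and the rest are certain. As $\varepsilon\to0$, the worst-case dimension is $\Theta(\log^{2(p+k+q-1)}(1/\varepsilon))$. Each constraint and each ellipsoid therefore costs as much as one more objective, although neither adds a dimension to the front.

The upper bounds need no constraint qualification and involve no condition number. They follow from a theorem on arbitrary systems of second-order cone constraints (Theorem 3.1).

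The closest earlier work concerns reduced bases for parametric elliptic equations (Maday et al., 2002; Bachmayr and Cohen, 2017), which have been applied to multiobjective problems by Iapichino et al. (2017). For a class of equations with ν diffusion coefficients of unbounded contrast, Cohen et al. (2023) obtain spaces of dimension $O(\log^{2\nu-2}(1/\varepsilon))$ by polynomial approximation on dyadic boxes. Our polylogarithmic upper bound uses that device, and for smooth unconstrained problems it is essentially their estimate. The treatment of nonsmooth robust terms and exact constraints, the lower bounds, and the cube-root law are, as far as we know, new.

The expression $\nu^{1/3}\varepsilon^{-2/3}$ also occurs as an iteration count for a single $\ell_\infty$ regression problem (Ene and Vladu, 2019, improving on Christiano et al., 2011). We share with those papers the replacement of norms by weighted squares. Here one subspace must serve all Pareto solutions at once, which we achieve with the clique versus stable set argument of communication complexity (Yannakakis, 1991; Lovász and Saks, 1993).

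Section 2 defines the problems and gives two lemmas. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 lists some remaining questions.

## 2 Preliminaries and robust multiobjective programs

We write $[m]:=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the unit vectors, and $P_W$ for the orthogonal projection onto a linear subspace $W$. If $v_1,\dots,v_N$ are orthonormal, then
$$\dim W=\operatorname{Tr}P_W\ge\sum_i\|P_Wv_i\|^2.\tag{2.1}$$
In Sections 2 and 3, $O(\cdot)$ hides absolute constants only.

As in Chuong et al. (2022), consider the uncertain problem
$$\min_{x\in\mathbb R^n}\{(f_1(x,u^1),\dots,f_p(x,u^p))\mid g_l(x,v^l)\le0,\ l\in[k]\}.\tag{UP}$$
Each of the $p+k$ functions has the form
$$h(x,u)=x^TQx+a^Tx+\beta+u^T(Bx+b),\qquad u\in U,$$
with its own data, where $Q\succeq0$ and $U$ is a nonempty compact spectrahedron. Let $F_r$ and $G_l$ be the maxima of $f_r$ and $g_l$ over their uncertainty sets. The robust counterpart is
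$$\min\{(F_1(x),\dots,F_p(x))\mid x\in C\},\qquad C:=\{x\mid G_l(x)\le0,\ l\in[k]\}.\tag{RP}$$
Its Pareto solutions are the *robust Pareto solutions* of (UP). Their set $P$ is **assumed to be nonempty and bounded** throughout. This holds, for example, if $C$ is nonempty and compact.

We divide the uncertainty sets into *ellipsoidal* and *general* ones. An ellipsoidal set is an affine image of a Euclidean ball. After a change of data it is the unit ball, and it contributes $\|Bx+b\|$ to the robust function. Any set may be treated as general, and a certain function has a general set in $\mathbb R^0$.

The *nonlinear terms* of (UP) are the nonzero forms $x^TQx$ and the norms $\|Bx+b\|$ coming from ellipsoidal sets. There are at most $2(p+k)$ of them. We put
$$d:=p+k+\text{the sum of the ambient dimensions of the general sets}.$$

**Definition 2.1** (*ε-Pareto subspaces*) Let $\rho_r:=\sup_PF_r-\inf_PF_r$. An affine subspace $V\subset\mathbb R^n$ is an *ε-Pareto subspace* if for every $x\in P$ there is $x'\in V\cap C$ with
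$$F_r(x')\le F_r(x)+\varepsilon\rho_r,\qquad r\in[p].$$
The least dimension of such a subspace is denoted by $\dim_\varepsilon(\mathrm{UP})$.

The first lemma is a Chebyshev version of the polynomial approximation used by Bachmayr and Cohen (2017) and Cohen et al. (2023).

**Lemma 2.2** *Let $\pi,\xi_1,\dots,\xi_\nu$ be linear maps from a finite-dimensional space $E$ to Euclidean spaces, and put $\|x\|_w^2:=\sum_iw_i\|\xi_i(x)\|^2$. Let $\bar w\in\operatorname{int}\mathbb R^\nu_+$, $\kappa\ge2$, $0<\delta<1$ and $J:=\lceil\sqrt\kappa\log(2\kappa/\delta)\rceil$. There is a linear subspace $V\subset E$ with*
$$\dim V\le\operatorname{rank}(\pi)\binom{J+\nu-1}{\nu-1}$$
*such that, whenever $\bar w\le w\le\kappa\bar w$ and $x\in E$, some $x'\in V$ satisfies $\pi x'=\pi x$ and $\|x'\|_w^2\le(1+\delta)\|x\|_w^2$.*

**Proof** Let $\langle\cdot,\cdot\rangle_w$ be the bilinear form of $\|\cdot\|_w^2$, defined for all $w\in\mathbb R^\nu$. Passing to a complement of the common kernel of the maps, we may assume that $\langle\cdot,\cdot\rangle_{\bar w}$ is positive definite on $K:=\ker\pi$. The $\bar w$-orthogonal space $K^\perp$ is then a complement of $K$. Define $M_w:E\to K$ by $\langle M_wx,v\rangle_{\bar w}=\langle x,v\rangle_w$ for $v\in K$, and set
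$$V:=\operatorname{span}\{M_w^jx_0\mid x_0\in K^\perp,\ w\in\mathbb R^\nu,\ 0\le j\le J\}.$$
The map $M_w$ is linear in $w$, and $M_{\bar w}$ is the identity on $K$ and zero on $K^\perp$. Subtracting a multiple of $\bar w$ from $w$, we see that the vectors with $w_\nu=0$ already span $V$. For these, $M_w^jx_0$ is a form of degree $j$ in $\nu-1$ variables whose coefficients are linear in $x_0$. Counting monomials gives the dimension bound.

Now let $\bar w\le w\le\kappa\bar w$, and let $x_0\in K^\perp$ satisfy $\pi x_0=\pi x$. The operator $M:=M_w|_K$ is self-adjoint with spectrum in $[1,\kappa]$. Put $y:=M^{-1}M_wx_0$. Then $x_*:=x_0-y$ is $w$-orthogonal to $K$, so $\|x_*\|_w\le\|x\|_w$ and
$$\|y\|_w^2\le\|x_0\|_w^2\le\kappa\|x_0\|_{\bar w}^2\le\kappa\|x\|_{\bar w}^2\le\kappa\|x\|_w^2.$$
The scaled Chebyshev polynomial χ of degree $J$ with $\chi(0)=1$ satisfies $|\chi|\le2e^{-J/\sqrt\kappa}\le\delta/\kappa$ on $[1,\kappa]$. The point $x':=x_0-(I-\chi(M))M^{-1}M_wx_0$ lies in $V$ and satisfies $\pi x'=\pi x$. Since $x'=x_*+\chi(M)y$, we have $\|x'\|_w^2\le\|x_*\|_w^2+(\delta/\kappa)^2\|y\|_w^2\le(1+\delta)\|x\|_w^2$. □

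The second lemma is the separation argument of Yannakakis (1991), in the rank form due to Lovász and Saks (1993); see also Grolmusz and Tardos (2003).

**Lemma 2.3** *Let $\mathcal F$ and $\mathcal G$ be families of subsets of a set with $M\ge2$ elements, and suppose that $|A\cap B|<T$ for all $A\in\mathcal F$, $B\in\mathcal G$, where $T\ge1$ is an integer. There is a family $\mathcal S$ of $\exp(O(T\log^2M))$ sets such that every disjoint pair $(A,B)\in\mathcal F\times\mathcal G$ is separated by some $S\in\mathcal S$, meaning that $A\subset S$ and $B\cap S=\emptyset$.*

**Proof** By inclusion and exclusion, the matrix
$$\mathbf 1[A\cap B=\emptyset]=\sum_{|I|<T}(-1)^{|I|}\,\mathbf 1[I\subset A]\,\mathbf 1[I\subset B]$$
has rank less than $(M+1)^T$. We show by induction on $j$ that $(M+1)^j$ sets suffice for any two families whose matrix has rank less than $2^j$. For $j=0$ there are no disjoint pairs.

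For an element $i$, let $\mathcal F_i$ and $\mathcal G_i$ consist of the members containing $i$. The block $\mathcal F_i\times\mathcal G_i$ is zero, so the ranks of $\mathcal F_i\times\mathcal G$ and $\mathcal F\times\mathcal G_i$ sum to less than $2^j$. Let $S$ be the set of $i$ for which the second rank is less than $2^{j-1}$. For $i\notin S$, the first rank is less than $2^{j-1}$.

If $S$ does not separate $(A,B)$, there is $i\in B\cap S$ or $i\in A\setminus S$. In either case the pair lies in the submatrix of small rank attached to $i$. Hence $1+M(M+1)^{j-1}\le(M+1)^j$ sets suffice. □

## 3 Low-dimensional subspaces for robust Pareto solutions

For $\nu\ge2$ and $0<\varepsilon\le1/2$, write
$$\mathcal D(\nu,\varepsilon):=\min\Big\{\big(c_1\log(\nu/\varepsilon)\big)^{2(\nu-1)},\ \exp\big(c_1\nu^{1/3}\varepsilon^{-2/3}\log^2\nu\big)\Big\},$$
where $c_1$ is a sufficiently large absolute constant.

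**Theorem 3.1** (Dimension reduction for second-order cone systems) *Let $\nu\ge2$ and $0<\varepsilon\le1/2$. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $\pi:\mathbb R^n\to\mathbb R^d$ be linear. Let $t_i$ and $\xi_i$, $i\in[\nu]$, be real-valued and vector-valued affine maps with $\|\xi_i\|\le t_i$ on $X$. There is an affine subspace $V$ of dimension at most $(d+\nu)\mathcal D(\nu,\varepsilon)$ such that for every $x\in X$ there are $z\in X$ and $x'\in V$ with*
$$\pi x'=\pi\big((1-\varepsilon)x+\varepsilon z\big),\qquad\|\xi_i(x')\|\le t_i(x'),\quad i\in[\nu].\tag{3.1}$$

**Proof** *Step 1 (Normalization).* We work in the affine hull $E$ of $X$.

Suppose that $\|\xi_i\|=t_i$ on all of $X$. A convex subset of the boundary of a second-order cone lies in a ray, so $\xi_i=t_i\hat\xi$ on $E$ for a unit vector $\hat\xi$. The constraint is then equivalent on $E$ to $t_i\ge0$. We append the linear part of $t_i$ to π, which enforces this inequality in (3.1), and we replace $(t_i,\xi_i)$ by the constant pair $(1,0)$.

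After this, averaging gives a point of $X$ at which all ν inequalities are strict. Let $c$ maximize $\prod_i(t_i^2-\|\xi_i\|^2)$ on $X$. Applying a positive multiple of a Lorentz transformation to each pair, we may assume that $(t_i(c),\xi_i(c))=(1,0)$. This preserves the constraints and multiplies the product by a constant. Differentiating the logarithm of the product at $c$ in the direction $z-c$ gives
$$\sum_it_i(z)\le\nu\qquad\text{for all }z\in X.\tag{3.2}$$
Move the origin to $c$, so that $E$ and the $\xi_i$ are linear, and append the linear parts of the new $t_i$ to π. At most one functional has been appended per constraint, so $\operatorname{rank}\pi\le d+\nu$.

*Step 2 (A sufficient condition).* For $\alpha\in\mathbb R^\nu_+$, define the concave function
$$\Gamma_\alpha(x):=\sum_i\alpha_i\big(t_i(x)-\|\xi_i(x)\|\big),$$
and let $\mathcal A:=\{\alpha\in\mathbb R^\nu_+\mid\max_X\Gamma_\alpha=1\}$. Since $\Gamma_\alpha(0)=\sum_i\alpha_i$, every nonzero $\alpha\ge0$ has a positive multiple in $\mathcal A$, and $\sum_i\alpha_i\le1$ on $\mathcal A$.

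Let $Z_i$ be a subspace of the target space of $\xi_i$, and put $\xi_i^\perp:=(I-P_{Z_i})\xi_i$. Suppose that $\kappa\ge2$ and a finite set $\mathcal W\subset\operatorname{int}\mathbb R^\nu_+$ satisfy the following condition.

**(H)** For every $\alpha\in\mathcal A$ and every $y\in X$ with $\min_it_i(y)\ge\varepsilon/2$, there is $w'\in\mathbb R^\nu_+$ such that $\sum_iw_i'\|\xi_i^\perp(y)\|^2\le\varepsilon/4$, and a positive multiple of $w:=(\alpha_i/t_i(y)+w_i')_i$ lies in a box $[\bar w,\kappa\bar w]$ with $\bar w\in\mathcal W$.

For each $\bar w\in\mathcal W$, apply Lemma 2.2 to the maps $(\pi,P_{Z_1}\xi_1,\dots,P_{Z_\nu}\xi_\nu)$ and $\xi_1^\perp,\dots,\xi_\nu^\perp$, with $\delta:=\varepsilon/(8\nu+8)$. The sum $V$ of the resulting subspaces satisfies
$$\dim V\le|\mathcal W|\Big(d+\nu+\sum_i\dim Z_i\Big)\binom{J+\nu-1}{\nu-1},\qquad J=O\big(\sqrt\kappa\log(\kappa\nu/\varepsilon)\big).\tag{3.3}$$

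We claim that (3.1) holds for $V$. Fix $x\in X$ and consider the convex set
$$\mathcal K:=\{x'\in V\mid\pi x'\in(1-\varepsilon)\pi x+\varepsilon\pi X\}.$$
By the alternative theorem for convex inequalities (Rockafellar, 1970, Theorem 21.1), it suffices to find, for each $\alpha\in\mathcal A$, a point $x'\in\mathcal K$ with $\Gamma_\alpha(x')>0$.

Let $z_\alpha$ maximize $\Gamma_\alpha$ on $X$, and put $y:=(1-\varepsilon)x+\varepsilon z_\alpha/2$. This is a convex combination in which $z_\alpha$ and $0$ both have weight $\varepsilon/2$. Hence $\Gamma_\alpha(y)\ge\varepsilon/2$ and $t_i:=t_i(y)\ge\varepsilon/2$. Take $w',w$ from (H). Then
$$\|y\|_w^2=\sum_iw_i\|\xi_i^\perp(y)\|^2\le\sum_i\alpha_it_i+\varepsilon/4\le\nu+1.$$
Lemma 2.2 gives $x'\in\mathcal K$ with $t_i(x')=t_i$, $P_{Z_i}\xi_i(x')=P_{Z_i}\xi_i(y)$ and $\|x'\|_w^2\le\|y\|_w^2+\varepsilon/8$. For $t>0$ we have $2(t-a)\ge(t^2-a^2)/t$ for all $a$, and $(t^2-a^2)/t\ge t-a$ for $0\le a\le t$. Therefore
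$$\begin{aligned}2\Gamma_\alpha(x')&\ge\Gamma_\alpha(y)-\sum_i\frac{\alpha_i}{t_i}\big(\|\xi_i^\perp(x')\|^2-\|\xi_i^\perp(y)\|^2\big)\\&\ge\Gamma_\alpha(y)-\big(\|x'\|_w^2-\|y\|_w^2\big)-\sum_iw_i'\|\xi_i^\perp(y)\|^2\ \ge\ \frac\varepsilon2-\frac\varepsilon8-\frac\varepsilon4>0.\end{aligned}$$
This proves the claim.

*Step 3 (The polylogarithmic bound).* Take $Z_i=\{0\}$ and $w_i':=\varepsilon/(4\nu^2)$. The inequality in (H) follows from (3.2), and $\varepsilon/(4\nu^2)\le w_i\le3/\varepsilon$. After scaling to $w_\nu=1$, all such $w$ are covered by $(O(\log(\nu/\varepsilon)))^{\nu-1}$ dyadic boxes, with $\kappa=2$. Since $\binom{J+\nu-1}{\nu-1}\le(J+1)^{\nu-1}$, (3.3) gives the first bound in $\mathcal D$.

If $\varepsilon<1/\nu$, this also gives the second bound. Indeed, $s:=1/(\nu\varepsilon)>1$, and the logarithm of the first bound is $O(\nu\log(\nu^2s))=O(\nu s^{2/3}\log^2\nu)$.

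*Step 4 (The cube-root bound).* Let $\varepsilon\ge1/\nu$ and $T:=\lceil\nu^{1/3}\varepsilon^{-2/3}\rceil\le\nu$. We shall choose the $Z_i$ so that $\alpha_i$ and $\xi_i^\perp(y)$ can be large together for fewer than $T$ indices $i$.

By the minimax theorem (Sion, 1958), for each $\alpha\in\mathcal A$ there are vectors $\psi_i(\alpha)$ of norm at most one with
$$\sum_i\alpha_i\big(t_i(y)-\psi_i(\alpha)^T\xi_i(y)\big)\le1\qquad\text{for all }y\in X.\tag{3.4}$$
Every term of this sum is nonnegative.

Let $\lambda_0$ be the largest power of two not exceeding $\nu^{-2}$, let Λ be the set of powers of two in $[\lambda_0,1]$, and let $\mathcal E:=[\nu]\times\Lambda$. Put
$$A(\alpha):=\{(i,\lambda)\in\mathcal E\mid\lambda\le\alpha_i<2\lambda\}.$$
For each $T$-element set $I$ contained in some $A(\alpha)$, choose one such α and call it $\alpha^I$. Let $Z_i$ be the span of all the vectors $\psi_i(\alpha^I)$. Then $\sum_i\dim Z_i\le\nu|\mathcal E|^T$. For $y\in X$, put
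$$B(y):=\{(i,\lambda)\in\mathcal E\mid\lambda\|\xi_i^\perp(y)\|^2>2t_i(y)/T\}.$$

We claim that
$$|A(\alpha)\cap B(y)|<T\qquad\text{for all }\alpha\in\mathcal A,\ y\in X.\tag{3.5}$$
Otherwise the intersection contains a $T$-element set $I$, whose elements have distinct indices $i$. For $(i,\lambda)\in I$ we have $t_i(y)>0$, $\alpha_i^I\ge\lambda$ and $\psi_i(\alpha^I)\in Z_i$. Thus, at the point $y$,
$$t_i-\psi_i(\alpha^I)^T\xi_i\ \ge\ t_i-\sqrt{t_i^2-\|\xi_i^\perp\|^2}\ \ge\ \frac{\|\xi_i^\perp\|^2}{2t_i}\ >\ \frac1{T\lambda}.$$
Multiplying by $\alpha_i^I$ and summing over $I$ contradicts (3.4) for $\alpha^I$.

Apply Lemma 2.3 to the family of all subsets of the sets $A(\alpha)$ and the family of the sets $B(y)$. We obtain a family $\mathcal S$ of size $\exp(O(T\log^2\nu))$. Given α and $y$ as in (H), choose $S\in\mathcal S$ that contains $A(\alpha)\setminus B(y)$ and misses $B(y)$. Let $\theta_i$ be the largest λ with $(i,\lambda)\in S$, or $\lambda_0$ if there is none. By (3.2), $(i,\lambda_0)\notin B(y)$, so in both cases
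$$\theta_i\|\xi_i^\perp(y)\|^2\le2t_i(y)/T.$$
Set $\gamma:=\varepsilon T/(8\nu)$ and $w_i':=\gamma\theta_i$. Then $\sum_iw_i'\|\xi_i^\perp(y)\|^2\le2\gamma\nu/T=\varepsilon/4$, as (H) requires.

Call $i$ *exceptional* if it occurs in $A(\alpha)\cap B(y)$. By (3.5), fewer than $T$ indices are exceptional. Every other index has $\alpha_i<2\theta_i$, and so
$$\gamma\theta_i\le w_i\le\gamma\theta_i\Big(1+\frac4{\varepsilon\gamma}\Big)=\gamma\theta_i\Big(1+\frac{32\nu}{\varepsilon^2T}\Big)\le33T^2\,\gamma\theta_i.$$
For an exceptional index, $w_i\in[\gamma\lambda_0,3/\varepsilon]$, and this interval is covered by $O(\log\nu)$ dyadic intervals.

A box containing $w$ is therefore specified by $S$, the exceptional indices, and one dyadic interval for each of them. So (H) holds with $\kappa=33T^2$ and $|\mathcal W|\le\exp(O(T\log^2\nu))$. In (3.3) we now have $J=O(T\log\nu)$ and $\binom{J+\nu-1}{\nu-1}\le\nu^J$, which gives the second bound in $\mathcal D$. □

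**Theorem 3.2** (Dimension reduction for robust Pareto solutions) *Let (UP) have at most ν nonlinear terms, where $\nu\ge2$, and let $P$ be nonempty and bounded. For $0<\varepsilon\le1/2$,*
$$\dim_\varepsilon(\mathrm{UP})\le3d\,\mathcal D(\nu,\varepsilon).$$

**Proof** Let $N_j(x)$ be the nonlinear terms, and introduce one variable $\tau_j$ for each. The inequality $N_j(x)\le\tau_j$ is a second-order cone constraint, because $x^TQx\le\tau$ is equivalent to $\|(2Q^{1/2}x,\tau-1)\|\le\tau+1$. Adding trivial constraints if necessary, and decreasing ν otherwise, we may assume that there are exactly ν constraints and that $\nu\le2d$.

For each robust function $H\in\{F_r,G_l\}$, let $\widehat H(x,\tau)$ be obtained by replacing its nonlinear terms with the corresponding $\tau_j$. This is a finite convex function of one linear functional of $(x,\tau)$ and, if the uncertainty set is general, of $Bx$. Let π collect these $d$ functionals.

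Let $X$ be the closed convex hull of $\{(x,N(x))\mid x\in P\}$. It is compact, it satisfies the cone constraints, and $\widehat H\le\sup_PH$ on $X$. Take the subspace given by Theorem 3.1. For $x\in P$, it contains a point $(x',\tau')$ such that $N(x')\le\tau'$ and, for all $H$,
$$H(x')\le\widehat H(x',\tau')\le(1-\varepsilon)H(x)+\varepsilon\sup_PH.$$
Taking $H=G_l$ shows that $x'\in C$. Taking $H=F_r$ gives $F_r(x')\le F_r(x)+\varepsilon\rho_r$. So the projection of the subspace to $\mathbb R^n$ is an ε-Pareto subspace. □

**Remark 3.3** The subspace with the polylogarithmic bound is explicit. Suppose that $C$ is compact, that $\bar y\in\mathbb R^p$ is a vector of reservation levels, and that some $\tilde x$ has all $G_l(\tilde x)<0$ and all $F_r(\tilde x)<\bar y_r$. The proof applies to the compact convex set
$$X=\{(x,\tau)\mid N(x)\le\tau,\ \widehat G_l\le0,\ \widehat F_r\le\bar y_r\ \text{for all }l,r\},$$
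which has nonempty interior. This gives the following scheme, in exact arithmetic.

**Procedure 1** Reduced model for (UP)

* **Step 1.** Maximize $\sum_i\log(t_i^2-\|\xi_i\|^2)$ over $X$, and normalize the cones at the maximizer.
* **Step 2.** For each dyadic box in Step 3 of the proof of Theorem 3.1, compute the coefficient vectors of Lemma 2.2 by solving linear systems.
* **Step 3.** Restrict (UP) to the projection $V$ of the affine subspace through the maximizer spanned by these vectors.
* **Output.** A problem of the form (UP) in at most $3d(c_1\log(\nu/\varepsilon))^{2(\nu-1)}$ variables. For every $x\in C$ with $F(x)\le\bar y$, it has a robust feasible point $x'$ with $F(x')\le(1-\varepsilon)F(x)+\varepsilon\bar y$.

On $V$, each ellipsoidal term can be rewritten with at most $\dim V+1$ rows. Subsequent weighted-sum SDPs therefore have sizes independent of $n$ and of the dimensions of the ellipsoids.

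## 4 Sharpness of the dimension bounds

We first show that the cube-root exponent cannot be lowered. The example sends a unit flow down a binary tree. A small number of cones, chosen by hashing, forces most of the flow onto a prescribed leaf.

**Theorem 4.1** (Sharpness of the cube-root law) *Let $0<\varepsilon\le1/16$, and suppose that $T:=\lfloor\min\{\nu,\nu^{1/3}\varepsilon^{-2/3}\}/32\rfloor\ge1$. There is a problem (UP) with $2T$ certain linear objectives, no quadratic terms, at most ν ellipsoidal uncertainty sets, one polytopic uncertainty set, compact $C$ and $d\le5\nu$, such that*
$$\dim_\varepsilon(\mathrm{UP})\ge\tfrac14e^{T/8}-1.$$

**Proof** Put $m:=\lceil64\varepsilon T\rceil$. Then $2Tm^2\le4T+2^{14}\varepsilon^2T^3\le\nu$.

A Hamming ball of radius less than $T/4$ contains at most a fraction $e^{-T/8}$ of $\{0,1\}^T$, by Hoeffding's inequality. Greedy selection therefore gives $\mathcal B\subset\{0,1\}^T$ with $|\mathcal B|\ge e^{T/8}$ and pairwise distances at least $T/4$.

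*Hash functions.* Write $a_{<j}$ and $a_{\le j}$ for the prefixes of a word $a$. For each $s\in[m]$ and each binary word $v$ of length less than $T$, choose $h_s(v)\in[m]$ independently and uniformly. For $a,b\in\{0,1\}^T$, let
$$Y_{ab}:=|\{(j,s)\in[T]\times[m]\mid a_{<j}\ne b_{<j},\ h_s(a_{<j})=h_s(b_{<j})\}|.$$
This variable is binomial with mean at most $T$, so $\Pr(Y_{ab}>4T)\le e^{-4T}e^{(e-1)T}<4^{-T}$. We can thus fix the $h_s$ so that $Y_{ab}\le4T$ for all $a,b$.

For $s\in[m]$, give a word $v$ of length $j\in[T]$ the colour $c_s(v):=(j,s,h_s(v_{<j}),v_j)$. There are $2Tm^2$ possible colours.

*The problem.* The variables are $x=(x_b)_{b\in\{0,1\}^T}$, a number $y_c$ for each colour, and $z\in\mathbb R^T$. Let $x(v)$ be the sum of the $x_b$ over all $b$ with prefix $v$. Let $y^b$ be the indicator vector of the colours $c_s(b_{\le j})$, $j\in[T]$, $s\in[m]$. The objectives are $z_j$ and $1-z_j$ for $j\in[T]$. The constraints are
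$$\Big(\sum_{v:\,c_s(v)=c}x(v)^2\Big)^{1/2}\le y_c\qquad\text{for each colour }c=(j,s,\cdot,\cdot),\tag{4.1}$$
$$\sum_bx_b=1,\qquad(y,z)\in\operatorname{conv}\{(y^b,b)\mid b\in\mathcal B\}.\tag{4.2}$$
Each constraint in (4.1) is a robust linear constraint with ball uncertainty. Condition (4.2) is a finite system of inequalities $u^T(y,z,\sum_bx_b,1)\le0$. It is thus a single robust linear constraint whose uncertainty set is the convex hull of these vectors $u$. Counting gives $d=4Tm^2+3T+3\le5\nu$.

By (4.2), the $y_c$ with $j=T$ and $s=1$ are nonnegative and sum to one. Hence (4.1) gives $\|x\|\le1$, and $C$ is compact. The objectives have constant sum, so $P=C$, and each $\rho_r\le1$. For $a\in\mathcal B$, the point $(e_a,y^a,a)$ is feasible.

*The lower bound.* Let $V$ be an ε-Pareto subspace and let $a\in\mathcal B$. Then $V$ contains a feasible $(x,y,z)$ with $|z_j-a_j|\le\varepsilon$ for all $j$. Write $(y,z)=\sum_b\mu_b(y^b,b)$ as a convex combination. Then
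$$\varepsilon T\ge\sum_j|z_j-a_j|=\sum_b\mu_b\operatorname{dist}(a,b)\ge(1-\mu_a)T/4,$$
so $1-\mu_a\le4\varepsilon$.

Let $\bar a^j$ be $a_{\le j}$ with its last letter flipped, and put $\ell(y):=\frac1m\sum_{j,s}y_{c_s(\bar a^j)}$. Every $b\ne a$ has exactly one prefix among the $\bar a^j$. So (4.1) gives
$$1-x_a=\sum_jx(\bar a^j)\le\ell(y).$$
Now $m\,\ell(y^b)$ counts the pairs $(j,s)$ with $a_j\ne b_j$ and $h_s(a_{<j})=h_s(b_{<j})$. Thus $\ell(y^a)=0$. For $b\ne a$, the first position where the words differ contributes $m$ pairs, and the other positions contribute at most $Y_{ab}$. It follows that
$$1-x_a\le4\varepsilon(1+4T/m)\le1/2.$$

Let $W$ be the linear span of the $x$-components of the points of $V$. Since $\|x\|\le1$ and $x_a\ge1/2$, we have $\|P_We_a\|\ge1/2$ for every $a\in\mathcal B$. By (2.1), $\dim V+1\ge\dim W\ge|\mathcal B|/4$. □

**Remark 4.2** Without a restriction on the constraints, the dimension is exponential in $p$. Take $x$ in the simplex indexed by $\mathcal B$, put $z=\sum_bx_bb$, and keep the $p=2T$ objectives. The argument above gives $x_a\ge1-4\varepsilon$, and hence dimension at least $\frac14e^{p/16}-1$ for $\varepsilon\le1/16$.

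We now fix the number of functions and let ε tend to zero.

**Theorem 4.3** (Exact order at high accuracy) *Fix $p\ge2$, $k\ge0$, and any $q$ of the $p+k$ functions. Consider all problems (UP) with $P$ nonempty and bounded in which these $q$ functions have ball uncertainty, of any dimension, and the others are certain. As $\varepsilon\to0$,*
$$\sup\dim_\varepsilon(\mathrm{UP})=\Theta\big(\log^{2(p+k+q-1)}(1/\varepsilon)\big),$$
*with constants depending only on $p$ and $k$.*

The upper bound is Theorem 3.2. For the lower bound we build a chain in which each nonlinear term after the first multiplies the number of independent Pareto solutions by $L^2$, where $L$ is proportional to $\log(1/\varepsilon)$.

Let $L\ge2$ be an integer and $K:=L^2$. A quantity is *moderate* if its size is at most $e^{cL}$, with $c$ independent of $L$. An *accuracy* is a number $\tau=e^{-aL}$ with $a>0$ fixed, and $c$ may depend on the accuracies chosen. A function φ is *firmly convex* if $\varphi-\gamma\|\cdot\|^2$ is convex for some $\gamma>0$ with $1/\gamma$ moderate. Its minimizer $x_\varphi$ then satisfies
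$$\varphi(x)\ge\varphi(x_\varphi)+\gamma\|x-x_\varphi\|^2.\tag{4.3}$$
In particular, $x_\varphi$ is moderate if $\varphi\ge0$ and $\varphi(0)$ is moderate.

A *signal with $N$ channels* is a vector $e_I\otimes(1,\sigma)\in\mathbb R^N\otimes\mathbb R^2$ with $I\in[N]$ and $|\sigma|\le1$. The number $N$ is always a fixed power of $K$. Put
$$\mu_j:=e^{j/L}\ \ (j\in[2K]),\qquad\lambda_i:=\mu_{2i}\ \ (i\in[K]),\qquad Z(\lambda):=\Big(\frac{\mu_j}{\lambda+\mu_j}\Big)_{j\in[2K]}.$$
The next lemma uses geometrically spaced nodes, in the manner of Newman (1964).

**Lemma 4.4** *For every accuracy τ, there are $\eta\in(0,1/2]$ and a linear map $D_\tau$ of moderate norm such that $\|D_\tau Z(\lambda_i+\eta\sigma)-e_i\otimes(1,\sigma)\|\le\tau$ for all $i\in[K]$ and $|\sigma|\le1$.*

**Proof** Since $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$, we have
$$\Pi_l:=\prod_{j\ne l}\frac{\mu_l+\mu_j}{|\mu_l-\mu_j|}\le\prod_{j\ge1}\coth^2\frac j{2L}\le e^{\pi^2L/2}.$$
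Also, for $\lambda\ge0$,
$$\prod_{j\le2K}(\lambda+\mu_j)\le\prod_{j\le K}(\lambda+\lambda_j)^2\le e^L\prod_{j\le2K}(\lambda+\mu_j).$$
Let $R_i(\lambda):=\prod_{j\ne i}(\lambda-\lambda_j)^2\big/\prod_{j\le2K}(\lambda+\mu_j)$. These estimates give $R_i(\lambda_i)\ge(2\lambda_i\Pi_{2i})^{-2}$. They also bound the residue of $R_i$ at $-\mu_l$ by $2\mu_le^L\Pi_l$ in absolute value.

By partial fractions, $r_i:=R_i/R_i(\lambda_i)$ and $\tilde r_i:=(\lambda-\lambda_i)r_i$ are linear combinations of the entries of $Z$ with moderate coefficients. Their first two derivatives are therefore moderate on $[0,\infty)$. Moreover, $r_j(\lambda_i)=\tilde r_j'(\lambda_i)=\delta_{ij}$ and $\tilde r_j(\lambda_i)=0$.

Use these coefficients to define $D_\tau$ so that $D_\tau Z(\lambda)=\sum_je_j\otimes(r_j(\lambda),\tilde r_j(\lambda)/\eta)$. By Taylor's formula the error is at most $e^{cL}\eta$, with $c$ absolute. Take $\eta:=\tau e^{-cL}/2$. □

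For a closed convex function $g$, let $\operatorname{prox}_g(v)$ be the minimizer of $\|y-v\|^2+g(y)$. This map is nonexpansive.

A *stage* from $N$ to $N'$ channels with accuracy τ is a triple $(g,S,D)$ as follows. The function $g\ge0$ is closed and convex with $g(0)=0$, and $S,D$ are linear maps of moderate norm. For every signal $s'$ with $N'$ channels, there are a signal $s$ with $N$ channels and a weight $\lambda\in[1/2,e^{3L}]$ such that
$$\|D\operatorname{prox}_{\lambda g}(Ss)-s'\|\le\tau.$$
The stage is *weight-driven* if $S(e_I\otimes(1,\sigma))$ does not depend on σ. It is *input-driven* if one can always take $\lambda=1$.

**Lemma 4.5** (Attaching a stage) *Let $(g,S,D)$ be a stage as above, and let $\mathsf T$ be linear with moderate norm. Let Φ be a family of closed, nonnegative, firmly convex functions with $\varphi(0)$ moderate, the bounds being uniform over Φ. Suppose that each signal with $N$ channels is within $\tau/(1+\|D\|\|S\|)$ of $\mathsf Tx_\varphi$ for some $\varphi\in\Phi$.*

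*Then there is $\delta_0>0$, with $1/\delta_0$ moderate, such that the following holds. For each signal $s'$ with $N'$ channels, there are $\varphi\in\Phi$ and a weight λ of the stage such that, for all $0<\delta\le\delta_0$, the minimizer $(x,y)$ of*
$$\varphi(x)+\delta\big(\|y-S\mathsf Tx\|^2+\lambda g(y)\big)\tag{4.4}$$
*satisfies $\|Dy-s'\|\le3\tau$. If $1/\delta$ is moderate, then (4.4) is firmly convex.*

**Proof** Choose $s$ and λ for $s'$, and then φ for $s$. Comparing the minimizer with $(x_\varphi,0)$ and using (4.3) gives $\gamma\|x-x_\varphi\|^2\le\delta\|S\mathsf Tx_\varphi\|^2$. So a suitable $\delta_0$ ensures that $\|D\|\,\|S\mathsf T(x-x_\varphi)\|\le\tau$. Since $y=\operatorname{prox}_{\lambda g}(S\mathsf Tx)$, nonexpansiveness gives the estimate. Firm convexity follows from $\|y\|^2\le2\|y-S\mathsf Tx\|^2+2\|S\mathsf T\|^2\|x\|^2$. □

**Lemma 4.6** *For every $N$ and every accuracy, the following stages from $N$ channels exist, with moderate coefficients:*

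(a) *a weight-driven stage to $NK$ channels, with $g=h_1$ a convex quadratic form;*

(b) *an input-driven stage to $NK$ channels, with $g=g_0$ a Euclidean norm of a linear map;*

(c) *a weight-driven stage to $NK^2$ channels, with $g=h_2$ the sum of such a form and such a norm;*

(d) *for $j=1,2$, an input-driven stage to $NK^j$ channels, with $g$ the indicator function of $\{(y,\zeta)\mid h_j(y)\le\zeta\}$.*

**Proof** (a) On $\mathbb R^N\otimes\mathbb R^{2K}$, let $h_1(z):=\sum_{I,j}z_{I,j}^2/\mu_j$. Then $\operatorname{prox}_{\lambda h_1}(e_I\otimes\mathbf 1)=e_I\otimes Z(\lambda)$, where $\mathbf 1$ is the all-ones vector. Take $S(e_I\otimes(1,\sigma)):=e_I\otimes\mathbf 1$ and $D:=\mathrm{Id}\otimes D_\tau$, and apply Lemma 4.4.

(b) Let $\omega:=e^{3L}\sqrt{2K}$ and $g_0(z,\zeta):=2\omega(h_1(z)+\zeta^2)^{1/2}$. For $\lambda\in[1/2,e^{3L}]$, put $z:=e_I\otimes Z(\lambda)$ and $\zeta:=(\omega^2/\lambda^2-h_1(z))^{1/2}$. This is real because $h_1(z)\le2K$. At this point $\nabla g_0=(\lambda\nabla h_1(z),2\lambda\zeta)$, and therefore
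$$\operatorname{prox}_{g_0}\big(e_I\otimes\mathbf 1,(1+\lambda)\zeta\big)=(z,\zeta).$$
Let $R$ be a moderate bound for $(1+\lambda)\zeta$. Take $S(e_I\otimes(1,\sigma)):=(e_I\otimes\mathbf 1,R\sigma)$, and apply the map $D$ of (a) to $z$.

(c) Take a stage $(g_0,S_0,D_0)$ as in (b), from $NK$ channels, with accuracy at most $\tau/4$. Then take a stage $(h_1,S_1,D_1)$ as in (a), from $N$ channels, accurate enough for Lemma 4.5 to apply with $\mathsf T=D_1$ and the functions $\varphi(z)=\|z-e_I\otimes\mathbf 1\|^2+\lambda h_1(z)$.

Put $\delta:=\delta_0e^{-3L}$. For each target signal $s'$, there are $I$ and λ such that the minimizer of
$$\varphi(z)+\lambda\delta\big(\|y-S_0D_1z\|^2+g_0(y)\big)$$
has $\|D_0y-s'\|\le3\tau/4$. By (4.3), adding $\|y\|^2/R^2$ with a sufficiently large moderate $R$ changes $D_0y$ by at most $\tau/4$. After the substitution $y=Ry'$, the new minimizer is $\operatorname{prox}_{\lambda h_2}(e_I\otimes\mathbf 1,0)$, where
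$$h_2(z,y'):=h_1(z)+\delta\big(\|Ry'-S_0D_1z\|^2+g_0(Ry')\big).$$
Take $S(e_I\otimes(1,\sigma)):=(e_I\otimes\mathbf 1,0)$ and $D(z,y'):=RD_0y'$.

(d) Let $(h_j,S,D)$ be the stage in (a) or (c), and let $v=Ss$ and $y=\operatorname{prox}_{\lambda h_j}(v)$. The projection of $(v,h_j(y)-\lambda/2)$ onto $\{h_j\le\zeta\}$ is $(y,h_j(y))$, since the optimality conditions hold with multiplier λ. The last input coordinate is moderate, because $\lambda h_j(y)\le\|v\|^2$. As $v$ does not depend on σ, we can supply this coordinate as $R\sigma$, as in (b). □

**Proof of Theorem 4.3** Call a problem *$N$-rich with accuracy τ* if it has the following properties.

* Its coefficients are moderate, its objectives are nonnegative with firmly convex sum, and $0$ is feasible.
* There is a linear map $\mathsf T$ of moderate norm such that every signal with $N$ channels is within τ of some $\mathsf Tx(\alpha)$. Here $x(\alpha)$ minimizes $\sum_r\alpha_rF_r$ over $C$, where $\alpha_1=1$ and all $\alpha_r$ and $1/\alpha_r$ are positive and moderate.

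For each function other than $F_1$, let $j=2$ if it is to be uncertain, and $j=1$ otherwise. Start with the weight-driven stage $(h_j,S,D)$ from one channel, and set
$$F_1(y):=\|y-S(e_1\otimes(1,0))\|^2,\qquad F_2(y):=h_j(y).$$
This problem is $K^j$-rich, with any prescribed accuracy.

Suppose that $N$-rich problems of some pattern exist for every accuracy. To extend the pattern, first choose a stage $(g,S,D)$ from $N$ channels, and then an $N$-rich problem accurate enough for Lemma 4.5. Let Φ consist of its weighted sums plus the indicator of $C$. Add a block of variables $y$, put $\Delta:=\|y-S\mathsf Tx\|^2$, and perform one of the following operations.

1. *New objective.* Use stage (a) or (c). Add $\delta_0\Delta$ to $F_1$, and introduce the objective $h_j(y)$, which will have weight $\delta_0\lambda$.
2. *New constraint.* Use stage (d), with $y=(y',\zeta)$. Add $\delta_0\Delta$ to $F_1$, and introduce the constraint $h_j(y')-\zeta\le0$.
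3. *Uncertainty in $F_1$.* Use stage (b), and add $\delta_0(\Delta+g_0(y))$ to $F_1$. This is done once if $F_1$ is to be uncertain.

In each case the new weighted-sum problem is (4.4). So the new problem is rich, with $N$ multiplied by $K^j$ in cases 1 and 2, and by $K$ in case 3. Each norm is the worst case of an affine perturbation over a ball. We thus obtain a problem of the required pattern that is $N$-rich with accuracy at most $1/4$, where $N=K^{p+k+q-1}$.

Finally, replace each $F_r$ by $\widetilde F_r:=F_r+\gamma'\|x\|^2$, where $\gamma'>0$ and $1/\gamma'$ is moderate. Sublevel sets are now compact, so every feasible point is weakly dominated by a Pareto solution. A Pareto solution $x$ satisfies $\widetilde F_r(x)\le\widetilde F_r(0)$ for some $r$. Hence the Pareto set and the ranges $\rho_r$ are moderate.

For $I\in[N]$, choose $x^I=x(\alpha)$ with $\|\mathsf Tx^I-e_I\otimes(1,0)\|\le1/4$. Any ε-Pareto subspace $V$ of the modified problem contains a feasible $x'$ with $\widetilde F_r(x')\le\widetilde F_r(x^I)+\varepsilon\rho_r$ for all $r$. By (4.3),
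$$\gamma\|x'-x^I\|^2\le\sum_r\alpha_r\big(\gamma'\|x^I\|^2+\varepsilon\rho_r\big).$$
Choose first $\gamma'$, and then a constant $c_2$ independent of $L$, so that this implies $\|\mathsf T(x'-x^I)\|\le1/4$ whenever $\varepsilon\le e^{-c_2L}$.

The $N$ orthonormal vectors $e_I\otimes(1,0)$ are then within $1/2$ of the span of $\mathsf TV$. By (2.1), $\dim V\ge3N/4-1$. Taking $L:=\lfloor c_2^{-1}\log(1/\varepsilon)\rfloor$ completes the proof. □

**Corollary 4.7** (Spectrahedral, box and ball uncertainty) *Fix $p\ge2$ and $k\ge0$, and consider problems with $P$ nonempty and bounded. As $\varepsilon\to0$, the worst-case value of $\dim_\varepsilon(\mathrm{UP})$ is*

(i) *$\Theta(\log^{2(p+k)-2}(1/\varepsilon))$ if the uncertainty sets are spectrahedra, for example boxes, of fixed dimensions;*

(ii) *$\Theta(\log^{4(p+k)-2}(1/\varepsilon))$ if they are balls of unrestricted dimensions.*

**Proof** For (i), treat all the sets as general in Theorem 3.2, and apply Theorem 4.3 with $q=0$, taking $B=0$ and $b=0$. Part (ii) is the case $q=p+k$. □

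## 5 Conclusion and perspectives

A robust convex quadratic multiobjective problem with a nonempty bounded Pareto set has a reduced model whose number of variables is bounded in terms of ν, $d$ and ε alone. For $d=O(\nu)$, large ν and $1/\nu\le\varepsilon\le1/16$, the logarithm of the worst-case number is $\nu^{1/3}\varepsilon^{-2/3}$, up to a factor $O(\log^2\nu)$. For a fixed number of functions, we have found the exact power of $\log(1/\varepsilon)$.

Three questions remain. The first is whether the factor $\log^2\nu$ can be removed. The second is whether the lower bound of Theorem 4.1 holds without the polytopic uncertainty set. The third is algorithmic. Procedure 1 constructs the polylogarithmic subspace, but the cube-root bound is an existence result, and we do not know how to construct that subspace in time polynomial in the input size and the stated dimension bound.
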